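# A short proof of the misclustering bound for spectral co-clustering of directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rohe, Qin, and Yu bounded the number of nodes that their algorithm DI-SIM misclusters under the degree-corrected Stochastic co-Blockmodel. This note gives a short, self-contained proof of that bound. The setting has independent edges, a full-rank block matrix, a fixed regularizer, and separate approximate $k$-means steps for senders and receivers. The only probabilistic ingredients are Markov's inequality and one count of walks, which controls both the edge noise and the random degrees. No matrix concentration inequality, Chernoff bound, or perturbation theorem is invoked. The constants are explicit, and the bound for receivers is stated in terms of the exact separation of their population centroids.

spectral clustering | regularized Laplacian | trace method

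A node in a directed network both sends and receives edges, and the two roles can place it in different communities. The algorithm DI-SIM of Rohe, Qin, and Yu (1) estimates both memberships from the singular vectors of a regularized Laplacian. Its main guarantee bounds the number of errors in each partition. This is Theorem C.1 in the SI Appendix of ref. 1 and Theorem 3.1 in the preprint. It allows heterogeneous degrees, rectangular adjacency matrices, and unequal numbers of sending and receiving blocks.

The shortest published route to such a guarantee that I know is the one taken in refs. 1 and 2. Following Oliveira (3) and Chung and Radcliffe (4), it controls the edge noise with a matrix Bernstein inequality and the degrees with a Chernoff bound. It then applies a Davis–Kahan theorem and analyzes $k$-means; see also refs. 5–7. Most of the difficulty sits inside the matrix inequality, whose usual proofs rest on the Golden–Thompson inequality or Lieb's concavity theorem. Tropp (8) gives a more elementary treatment of the expected norm, through symmetrization and a matrix Khintchine inequality.

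Another route is Wigner's trace method, as developed by Füredi and Komlós (9) and Vu (10). The closest precedent for this note is the work of Lu and Peng (11), who apply it to inhomogeneous graphs. Their estimates are sharper than DI-SIM needs. However, they rely on Vu's enumeration of walks and require expected degrees much larger than $\ln^4 N$ on $N$ nodes, whereas ref. 1 covers regularized degrees of order $\ln N$. Sharper bounds for sparse matrices are available through longer arguments (12, 13).

This note observes that the accuracy required in ref. 1 can be reached without enumerating the shapes of walks. After normalization by the degrees, the choices for a step along a new edge have total weight at most one. A step along an old edge has few choices, each of small weight. It is enough to record which steps are new. The same count, for a walk that stays in place, controls the degrees.

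The rest of the proof uses known ideas, which are proved here in full. The separation of edge noise from degree noise is from refs. 3 and 4. The singular vector bound is a low-rank case of Wedin's theorem (14), in the form used by Lei and Rinaldo (6). The population geometry is from refs. 1 and 2, and the $k$-means comparison is from refs. 5 and 6.

> **Significance.** Guarantees for spectral clustering usually rest on imported results from matrix analysis. For DI-SIM under a degree-corrected blockmodel, the whole argument, including concentration, can be checked in about two pages using the singular value decomposition (SVD) and Markov's inequality.

## Method: DI-SIM

Let $A\in\{0,1\}^{N_r\times N_c}$ be an adjacency matrix. Treat its rows and columns as $N=N_r+N_c$ distinct nodes, so that a vertex of a directed graph appears once as a sender and once as a receiver. Fix $\tau\ge0$. For a node $u$, let $D_u$ be $\tau$ plus the sum of its row or column of $A$.

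Write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $M_i$ for row $i$ of $M$. Put $x^*=x/\|x\|$, with $0^*=0$, and let $M^*$ have rows $(M_i)^*$.

**DI-SIM.** The inputs are $A$, $\tau$, a tolerance $\alpha\ge0$, and cluster counts $k_y,k_z$. Transposing if necessary, assume $K:=k_y\le k_z$.

1. Form $L_{ij}=A_{ij}/\sqrt{D_iD_j}$, with $L_{ij}=0$ whenever $A_{ij}=0$.
2. Let the columns of $X_L$ and $X_R$ be $K$ leading left and right singular vectors of $L$.
3. Apply $(1+\alpha)$-approximate $k$-means to the rows of $X_L^*$ with $k=k_y$, and to the rows of $X_R^*$ with $k=k_z$.

On input $X^*$, step 3 returns a matrix $C$ of centroids, with at most $k$ distinct rows, such that

$$\|X^*-C\|_F^2\le(1+\alpha)\|X^*-C'\|_F^2 \tag{1}$$

for every $C'$ with at most $k$ distinct rows.

## Results

**The Degree-Corrected Stochastic Co-Blockmodel.** The model of ref. 1 has one partition for senders and another for receivers.

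*Definition 1:* Each row $i$ has a label $y_i\in\{1,\dots,k_y\}$ and a weight $\theta_i^y>0$. Each column $j$ has a label $z_j\in\{1,\dots,k_z\}$ and a weight $\theta_j^z>0$. Every label is used. For a nonnegative $k_y\times k_z$ matrix $B$, the $A_{ij}$ are independent Bernoulli variables with means

$$p_{ij}=\theta_i^y\,B_{y_iz_j}\,\theta_j^z\in[0,1].$$

Let $\delta$ be the smallest expected row or column sum of $A$, and put

$$d_u=\mathbb E D_u,\qquad d=\min_u d_u=\delta+\tau,\qquad \mathscr L_{ij}=\frac{p_{ij}}{\sqrt{d_id_j}}.$$

When $d>0$ and $B$ has rank $K$, the population Laplacian $\mathscr L$ also has rank $K$. Write its SVD as $\mathscr L=\mathscr X_L\Lambda\mathscr X_R^T$, with singular values $\lambda_1\ge\dots\ge\lambda_K>0$. Let $m_y$ and $m_z$ be the shortest row lengths in $\mathscr X_L$ and $\mathscr X_R$. The rows of $\mathscr X_L^*$ and $\mathscr X_R^*$ are the population centroids. The separation of the receiving blocks is

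$$g_z=\min_{z_j\ne z_{j'}}\big\|[\mathscr X_R^*]_j-[\mathscr X_R^*]_{j'}\big\|.$$

**Misclustered Nodes.** Observed and population centroids are compared after a rotation.

*Definition 2:* Let $R$ be an orthogonal matrix minimizing $\|X_L-\mathscr X_LR\|_F$, or one minimizing $\|X_L^*-\mathscr X_L^*R\|_F$; either convention is allowed. With $C$ the matrix of sending centroids, set

$$\mathscr M_y=\Big\{i:\ \|C_i-[\mathscr X_L^*]_iR\|\ge\|C_i-[\mathscr X_L^*]_{i'}R\|\ \text{ for some } i' \text{ with } y_{i'}\ne y_i\Big\}.$$

Define $\mathscr M_z$ in the same way from $X_R$, $\mathscr X_R$, the receiving centroids, and the labels $z_j$.

Ties count as errors, which only enlarges these sets. A side with a single block has no errors and needs no bound.

**Theory for DI-SIM.** In the following statement, a bound with a zero denominator is vacuous.

**Theorem 1.** *Let $A$ follow Definition 1 with $\operatorname{rank}B=K=k_y\le k_z$. Fix $\tau\ge0$ with $\delta+\tau>0$, and let $0<\epsilon<1$. With probability at least $1-\epsilon$, both*

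$$\frac{|\mathscr M_y|}{N_r}\le c(\alpha)\,\frac{K\ln(4N/\epsilon)}{N_r\,\lambda_K^2\,m_y^2\,(\delta+\tau)}
\quad\text{and}\quad
\frac{|\mathscr M_z|}{N_c}\le 2c(\alpha)\,\frac{K\ln(4N/\epsilon)}{N_c\,\lambda_K^2\,m_z^2\,g_z^2\,(\delta+\tau)} \tag{2}$$

*hold, where $c(\alpha)=1024\,e\,(1+\sqrt{1+\alpha})^2$. If $k_y=k_z\ge2$, then $g_z=\sqrt2$. The bounds also hold with $m_y,m_z$ replaced by the shortest row lengths of $X_L,X_R$.*

In particular, DI-SIM is weakly consistent along any sequence of models for which the right sides of Eq. **2** tend to zero for each fixed $\epsilon$.

Ref. 1 states these bounds under the additional condition $\delta+\tau>3\ln(4N/\epsilon)$, and with a block-level parameter $\gamma_z$ in place of $g_z$. Theorem 1 implies the version with any positive lower bound for $g_z$. Appendix D shows that $\gamma_z$ is a lower bound, and that a correction term in its definition cannot be dropped. I did not have the SI Appendix at hand and quote its formulas from memory of the preprint. For that reason, Theorem 1 uses the exact separation and allows both conventions for the rotation and for the row lengths. The proof uses no result of ref. 1.

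Appendix A shows that $L$ is close to $\mathscr L$ and contains all of the probability in the proof. Appendix B passes to singular vectors, and Appendix C passes to clusters.

## Discussion

The main simplification is Lemma A.1, which replaces both the matrix Bernstein inequality and the Chernoff bound. The nonnegativity of $L$ then lets the two errors be added with no cross term. Nothing is lost in the constant: Theorem A.2 has $4\sqrt e$, where the matrix Bernstein argument gives $4\sqrt3$ (ref. 2, Theorem 4.1).

The count also shows what regularization does. It caps the weight of a repeated step at $1/(\delta+\tau)$, however small the expected degrees are. The count keeps the factor $\ln(4N/\epsilon)$ of ref. 1, and it does not yield the sharper norm estimates of refs. 11–13.

## Appendix

### A. Concentration of the Laplacian

This section uses only that the $A_{ij}$ are independent Bernoulli variables and that $d>0$.

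A *pair* $f=\{i,j\}$ consists of a row node $i$ and a column node $j$. Put $p_f=p_{ij}$ and $\xi_f=A_{ij}-p_{ij}$. Define two symmetric $N\times N$ matrices by

$$W_{ij}=W_{ji}=\frac{\xi_{\{i,j\}}}{\sqrt{d_id_j}}\quad\text{for each pair }\{i,j\},\qquad \Delta_{uu}=\sum_{f\ni u}\frac{\xi_f}{d_u}=\frac{D_u}{d_u}-1,$$

with all other entries zero. Thus $W$ holds the edge noise and $\Delta$ holds the degree noise.

**Lemma A.1.** *Let $M$ be $W$ or $\Delta$. For every node $u$ and every integer $1\le q\le d$,*

$$\mathbb E\,(M^{2q})_{uu}\le\tfrac12\,(4q/d)^q.$$

*Proof.* Consider walks that start at $u$. Each step selects a pair $f=\{x,x'\}$ containing the current node $x$.

- For $M=W$, the walk moves to $x'$, and we set $w_f=1/\sqrt{d_xd_{x'}}$.
- For $M=\Delta$, the walk stays at $x=u$, and we set $w_f=1/d_u$.

In both cases $w_f\le1/d$ and $w_f^2\le1/(d_x\,d)$. Also, $(M^{2q})_{uu}$ is the sum of $\prod_{r=1}^{2q}w_{f_r}\xi_{f_r}$ over the walks $(f_1,\dots,f_{2q})$ that end at $u$.

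By independence, the expectation of each product factors over the distinct pairs. It vanishes if some pair is selected exactly once, so discard those walks. Since $|\xi_f|\le1$ and $\mathbb E\xi_f^2\le p_f$, a pair selected $k\ge2$ times, first from the node $x$, contributes

$$\big|\mathbb E(w_f\xi_f)^k\big|\le p_fw_f^k\le\frac{p_f}{d_x}\Big(\frac1d\Big)^{k-1}.$$

Accordingly, give weight $p_f/d_x$ to the first selection of $f$ and weight $1/d$ to each later selection. A walk contributes at most the product of the weights of its steps.

Fix the set $S\subseteq\{1,\dots,2q\}$ of times at which a pair is selected for the first time. For the walks that remain, $1\in S$ and $|S|\le q$. Whatever the earlier steps were:

- At a time in $S$, the possible steps have total weight at most $\sum_{f\ni x}p_f/d_x\le1$.
- At any other time there are at most $q$ possible steps, with total weight at most $q/d$.

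Sum over the last step, then over the one before it, and so on. The walks with this $S$ contribute at most $(q/d)^{2q-|S|}\le(q/d)^q$. There are at most $2^{2q-1}$ choices of $S$. ∎

**Theorem A.2.** *Suppose the $A_{ij}$ are independent Bernoulli variables, $\delta+\tau>0$, and $0<\epsilon<1$. With probability at least $1-\epsilon$,*

$$\|L-\mathscr L\|\le4\sqrt{\frac{e\,\ln(4N/\epsilon)}{\delta+\tau}}. \tag{3}$$

*Proof.* For unit vectors $v$ and $v'$,

$$\sum_{i,j}L_{ij}\,|v_i|\,|v'_j|\le\frac12\sum_{i,j:\,A_{ij}>0}A_{ij}\Big(\frac{v_i^2}{D_i}+\frac{(v'_j)^2}{D_j}\Big)\le1. \tag{4}$$

Hence $\|L\|\le1$. The same calculation with $p_{ij}$ and $d_u$ gives $\|\mathscr L\|\le1$. This proves Eq. **3** when $d<\ln(4N/\epsilon)$, because its right side then exceeds 2.

Otherwise take $q=\lfloor\ln(4N/\epsilon)\rfloor$, so that $1\le q\le d$ and $q\ge\ln(N/\epsilon)$. For $M=W$ or $M=\Delta$, symmetry gives $\|M\|^{2q}\le\operatorname{tr}M^{2q}$. By Markov's inequality and Lemma A.1,

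$$\mathbb P\Big(\|M\|>2\sqrt{eq/d}\Big)\le\frac{(N/2)(4q/d)^q}{(4eq/d)^q}=\frac N2e^{-q}\le\frac\epsilon2.$$

It remains to show that $\|L-\mathscr L\|\le\|W\|+\|\Delta\|$. By the definitions,

$$L_{ij}-\mathscr L_{ij}=W_{ij}+L_{ij}\Big(1-\sqrt{(1+\Delta_{ii})(1+\Delta_{jj})}\Big).$$

The first terms form a submatrix of $W$, which has norm at most $\|W\|$. The geometric mean of two nonnegative numbers lies between them, so the second term is at most $\|\Delta\|L_{ij}$ in absolute value. By Eq. **4**, the second terms form a matrix of norm at most $\|\Delta\|$. ∎

### B. Convergence of the Singular Vectors

Put $\eta=\|L-\mathscr L\|$, and let $(X,\mathscr X)$ denote either $(X_L,\mathscr X_L)$ or $(X_R,\mathscr X_R)$.

**Lemma B.1.** *If $\mathscr L$ has rank $K$, then some orthogonal $R$ satisfies $\|X-\mathscr XR\|_F^2\le8K\eta^2/\lambda_K^2$.*

*Proof.* By transposition, it suffices to treat the left singular vectors. Let $\Pi=I-XX^T$. Then $\|\Pi L\|$ is the $(K+1)$th singular value of $L$, or zero if there is none. In the first case, the span of $K+1$ leading right singular vectors of $L$ contains a unit vector $v$ with $\mathscr Lv=0$, and so $\|\Pi L\|\le\|Lv\|\le\eta$. In both cases $\|\Pi\mathscr L\|\le2\eta$. Since $\mathscr X=\mathscr L\mathscr X_R\Lambda^{-1}$, it follows that $\|\Pi\mathscr X\|\le2\eta/\lambda_K$.

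Take an SVD $\mathscr X^TX=Q_1\operatorname{diag}(\sigma_k)Q_2^T$, in which $0\le\sigma_k\le1$, and set $R=Q_1Q_2^T$. Then

$$\|X-\mathscr XR\|_F^2=2\sum_{k=1}^K(1-\sigma_k)\le2\sum_{k=1}^K(1-\sigma_k^2)=2\|\Pi\mathscr X\|_F^2\le\frac{8K\eta^2}{\lambda_K^2}.\qquad∎$$

### C. Clustering: Proof of Theorem 1

**Population centroids.** Let $\bar Y$ be the $N_r\times k_y$ matrix whose column $s$ is the vector with entries $\mathbf 1\{y_i=s\}\,\theta_i^y/\sqrt{d_i}$, scaled to unit length. Define $\bar Z$ likewise for the receivers. Both matrices have orthonormal columns and one nonzero entry per row, which is positive.

By Definition 1, $\mathscr L=\bar YH\bar Z^T$, where $H$ is $B$ with its rows and columns positively rescaled. The columns of $\mathscr X_L$ and $\mathscr X_R$ therefore lie in the ranges of $\bar Y$ and $\bar Z$. Thus

$$\mathscr X_L=\bar YU,\qquad\mathscr X_R=\bar ZV,\qquad H=U\Lambda V^T,$$

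where $U$ and $V$ have orthonormal columns. In particular, $[\mathscr X_L^*]_i=U_{y_i}^*$ and $[\mathscr X_R^*]_j=V_{z_j}^*$, so a population centroid depends only on the block.

Because $U$ is square, its rows are orthonormal, and the sending centroids are $\sqrt2$ apart. The same holds for the receiving centroids when $k_z=K$.

From now on, let $(\mathscr M,m,g)$ be $(\mathscr M_y,m_y,\sqrt2)$ or $(\mathscr M_z,m_z,g_z)$, according to the side.

**Projection.** For any vectors $a$ and $b$,

$$\|b\|\,\|a^*-b^*\|=\big\|(\|b\|-\|a\|)\,a^*+(a-b)\big\|\le2\|a-b\|.$$

Apply this row by row, with $b=\mathscr X_iR$ and $a=X_i$. If $m$ denotes the shortest observed row length, exchange $a$ and $b$. For an $R$ that minimizes $\|X-\mathscr XR\|_F$, Lemma B.1 gives

$$\|X^*-\mathscr X^*R\|_F^2\le\frac{32K\eta^2}{m^2\lambda_K^2}. \tag{5}$$

Eq. **5** then also holds for an $R$ that minimizes its left side. It therefore holds under both conventions in Definition 2.

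**The $k$-means step.** The matrix $\mathscr X^*R$ is constant on blocks, so it is an admissible $C'$ in Eq. **1**. By the triangle inequality,

$$\|C-\mathscr X^*R\|_F\le(1+\sqrt{1+\alpha})\,\|X^*-\mathscr X^*R\|_F.$$

If $i\in\mathscr M$ and $i'$ is as in Definition 2, then

$$g\le\|\mathscr X_i^*R-\mathscr X_{i'}^*R\|\le2\|C_i-\mathscr X_i^*R\|.$$

Square this, sum over $i\in\mathscr M$, and use Eq. **5**:

$$|\mathscr M|\le\frac4{g^2}\|C-\mathscr X^*R\|_F^2\le128\,(1+\sqrt{1+\alpha})^2\,\frac{K\eta^2}{g^2m^2\lambda_K^2}.$$

This inequality is deterministic and holds on both sides. On the event of Theorem A.2, $\eta^2\le16e\ln(4N/\epsilon)/(\delta+\tau)$, which gives both bounds in Eq. **2**. ∎

### D. Separation of the Receiving Blocks

This section is not needed for Theorem 1. It relates $g_z$ to the columns $H_{\cdot s}$ of $H$, through which ref. 1 measures separation. Assume that $B$ has no zero column, since otherwise $m_z=0$. Put

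$$h=\min_{s\ne t}\|H_{\cdot s}-H_{\cdot t}\|,\qquad\kappa=\max_{s,t}\frac{\|V_t\|}{\|V_s\|},\qquad\gamma_z=h+1-\kappa.$$

**Lemma D.1.** *We have $g_z\ge\gamma_z$. Hence Theorem 1 holds with $\gamma_z$ in place of $g_z$ whenever $\gamma_z>0$.*

*Proof.* Take $s\ne t$ with $\|V_s\|\le\|V_t\|$. Then

$$V_t-V_s=\|V_s\|\,(V_t^*-V_s^*)+(\|V_t\|-\|V_s\|)\,V_t^*.$$

Since $H=U\Lambda V^T$, $\lambda_1\le1$, and $\|V_s\|\le1$,

$$h\le\|V_t-V_s\|\le\|V_t^*-V_s^*\|+\kappa-1.$$

Minimize over $s\ne t$. ∎

**The correction $1-\kappa$ cannot be dropped.** With $h$ in place of $g_z$, the receiving bound is false for every choice of constant, even if ties are not counted as errors.

To see this, take $\tau=0$ and $\epsilon=1/2$. Use sending blocks of sizes $n,n$, receiving blocks of sizes $n,2n,3n,n$, and edge probabilities

$$\begin{pmatrix}1&1&1&0\\0&n^{-3}&2n^{-3}&1\end{pmatrix}.\qquad\text{As } n\to\infty,\qquad H\to\begin{pmatrix}\sqrt{1/6}&\sqrt{2/6}&\sqrt{3/6}&0\\0&0&0&1\end{pmatrix}.$$

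Here $\delta=n$, $\lambda_2\to1$, $m_z^2\sim1/(6n)$, and $h$ has a positive limit. The altered bound would give $|\mathscr M_z|=O(\ln n)$ with probability at least $1/2$.

However, with probability at least $1-8/n$, the second sending block has no edge to the first three receiving blocks. Then $A$ consists of two disjoint blocks of ones, and $X_R^*$ has only two distinct rows. Eq. **1** forces $C=X_R^*$, so the first three receiving blocks share one observed centroid on the unit circle.

Their three population centroids are distinct points of that circle, because the corresponding columns of $H$ are pairwise nonproportional. No point of a circle is equidistant from three distinct points of it. Thus, for any rotation, one of the three blocks is strictly closer to another block's centroid than to its own, and $|\mathscr M_z|\ge n$.
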